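# Conditional Rank-Rank Regression without a Tie Rule: Optimal Recovery of the Latent Slope from Ordinal Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional rank-rank regression (CRRR) measures intergenerational persistence within covariate groups. For ordinal outcomes such as education, its slope depends on an arbitrary rule for ranking ties. We study the slope of the underlying continuous outcomes, which needs no such rule, and determine how well it can be learned from ordinal or even binary data without a parametric copula. The minimax error has exact order $(n\lambda_0)^{-1/2}+\varepsilon^2+\eta^2+\delta$. Here $\varepsilon$ is the error of an arbitrary first-stage learner, $(\lambda_0,\eta)$ describe how well the category thresholds cover the rank square, and $\delta$ measures how much the copula varies across groups. The rate is attained by the signed volume under an empirical surface. It holds over a class containing all stochastically monotone copulas and is unattainable over unrestricted ones. For a common copula we also derive the semiparametric efficiency bound and characterize when it is finite. Under full coverage we attain this bound with any first stage that is uniformly accurate to $o_p(n^{-1/4})$.

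## 1 Introduction

Intergenerational persistence is usually summarized by regressing the child's rank on the parent's rank (Chetty et al., 2014). To measure persistence within groups, Chernozhukov et al. (2024) compute both ranks conditionally on covariates. For continuous outcomes, the resulting CRRR slope is the average conditional Spearman correlation. Escanciano and Gazzei (2026) develop debiased inference for it.

Education and occupation are recorded in a few ordered categories, and the slope then depends on how ties are ranked (Chetverikov and Wilhelm, 2023). Wang, Feng and Wang (2026) extend CRRR to this case. They estimate conditional distributions with a deep conditional transformation model (DCTM) and index the tie rule by $\omega\in[0,1]$. In their Indian data, the choice of $\omega$ decides whether sons or daughters appear more mobile. In their complex ordinal simulation, the slope before discretization is $0.582$, whereas the population slopes at $\omega=0,\tfrac12,1$ are $0.156$, $0.350$ and $0.189$. They leave both discrete inference and nonparametric first stages open.

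This paper asks whether the slope before discretization can be recovered. One contingency table does not identify it (Genest and Nešlehová, 2007). The usual responses are to assume a Gaussian copula (Olsson, 1979) or to report bounds (Asher, Novosad and Rafkin, 2024). Covariates offer a third route, because they move the category thresholds along the rank scale.

The closest work is Yang, Frees and Zhang (2020). They use this variation to identify a common copula and estimate it pointwise, at nonparametric rates and with parametric margins. Komarova and Matcham (2026) study related identification under linear indices. The identification idea is therefore not ours. To our knowledge, the following results are new.

1. **Methodology.** We estimate the latent slope by a signed volume. This removes the first-order effect of first-stage error without requiring a rate for estimating the copula's derivatives.
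2. **Minimax theory.** We prove matching finite-sample upper and lower bounds without logarithmic factors. The constants do not depend on the number of categories or on the covariate space.
3. **Need for a shape restriction.** For unrestricted copulas, no estimator makes the first-stage error enter quadratically.
4. **Efficient inference.** We find the efficiency bound for any number of categories, give a necessary and sufficient condition for it to be finite, and construct an efficient estimator with valid confidence intervals.

Several ingredients are borrowed. Inverse-density weighting of threshold responses is due to Lewbel (2000), and Khan and Tamer (2010) study its possible irregularity. Hahn and Ridder (2013) derive corrections for generated regressors. Our lower bounds use the black-box formulation and random-sign mixtures found in Balakrishnan, Kennedy and Wasserman (2023). We also use minimum-variance balancing weights (Zubizarreta, 2015) and the classical fact that the integral of a Jacobian depends only on boundary values (see Ball, 1977).

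Section 2 defines the target, Section 3 constructs the estimators, and Section 4 states the theory. Section 5 gives examples and Section 6 concludes. All proofs of the lemmas and theorems are in the Appendix.

## 2 Basic Concepts

We use the following notation.

- $Y\in\{0,\dots,K\}$ and $W\in\{0,\dots,L\}$ are the child's and parent's categories, and $X$ is a covariate of any dimension. We observe $n$ i.i.d. copies of $(Y,W,X)$.
- $F_k(x)=\mathbb P(Y\le k\mid X=x)$ for $0\le k<K$, and $G_l(x)=\mathbb P(W\le l\mid X=x)$ for $0\le l<L$.
- The index $j=(k,l)$ takes $J=KL$ values.
- $|\cdot|$ is the maximum norm of a vector or the area of a set. Unmarked integrals are over $[0,1]^2$.

### 2.1 The Latent CRRR Slope

The categories are monotone coarsenings of continuous outcomes with conditional ranks $U$ and $V$. Thus $U$ and $V$ are uniform given $X$, and almost surely
$$Y\le k\iff U\le F_k(X),\qquad W\le l\iff V\le G_l(X).$$
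Let $C_x$ be the copula of $(U,V)$ given $X=x$. Our target is
$$\rho_C=\operatorname{Cor}(U,V)=12\,\mathbb E\!\int C_X-3 .$$

### 2.2 Threshold Points and Tie Rules

For $t=(u,v)$ let $Z(t)=(\mathbb I\{U\le u\},\ \mathbb I\{V\le v\},\ \mathbb I\{U\le u,V\le v\})$. Call $T_j(x)=(F_k(x),G_l(x))$ a *threshold point*. The vector $Z_j=Z(T_j(X))$ is observed, and
$$\mathbb E[Z_j\mid X]=\big(T_j(X),\ C_X(T_j(X))\big). \tag{1}$$
Let $\Lambda$ be the law of $T_\iota(X)$, where $\iota$ is an independent uniform index. If $C_X=C$, the data determine $C$ on the support of $\Lambda$.

The $\omega$-rank of $Y$ is $U_\omega=\omega F_Y(X)+(1-\omega)F_{Y-1}(X)$, with $F_{-1}=0$ and $F_K=1$. Let $\pi_k^Y=F_k-F_{k-1}$ and $\alpha_k^Y=\omega\pi_{k+1}^Y+(1-\omega)\pi_k^Y$. Then $U_\omega$ is a function of $X$ minus $\sum_k\alpha_k^Y\mathbb I\{Y\le k\}$. Its conditional mean is $\frac12+(\omega-\frac12)\sum_k(\pi_k^Y)^2$. With the same notation for $W$,
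$$\operatorname{Cov}(U_\omega,V_\omega)=\mathbb E\sum_{k,l}\alpha_k^Y\alpha_l^W\{C_X(F_k,G_l)-F_kG_l\}+(\omega-\tfrac12)^2\operatorname{Cov}\Big(\sum_k(\pi_k^Y)^2,\sum_l(\pi_l^W)^2\Big). \tag{2}$$

A tie rule is therefore a coarse quadrature rule for $\int(C_X-uv)$, applied separately in each group. For $\omega\ne\frac12$ it also picks up a between-group term. We will instead pool the threshold points of all groups.

### 2.3 Copulas with Transition Probabilities of Bounded Variation

Let $\mathcal C_M$ be the set of copulas whose sections $C(\cdot,v)$ and $C(u,\cdot)$ are all integrals of functions of total variation at most $M$. These functions are the transition probabilities $\mathbb P(V\le v\mid U=\cdot)$ and $\mathbb P(U\le u\mid V=\cdot)$.

If each rank is stochastically monotone in the other, then $C\in\mathcal C_1$. This covers the Gaussian, Frank and Gumbel families, as well as singular copulas such as $\min(u,v)$. We write $\nabla C$ for the right partial derivatives, taking left derivatives at 1. They exist everywhere.

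## 3 Methodology and Model Construction

### 3.1 Persistence as a Volume

Let $\widehat T_j(\cdot)\in[0,1]^2$ be fitted on a separate sample, by DCTM or any other learner. Write $T_{ij}$, $\widehat T_{ij}$ and $Z_{ij}$ for the values at observation $i$.

Regressing the third coordinate $Z_{ij3}$ on $\widehat T_{ij}$ and integrating would inherit the full first-stage error. By (1), however, a local average of all three coordinates lies near the graph of a common copula $C$. First-stage error mainly slides this average *along* the graph. Sliding does not change the volume underneath: if $\Phi$ is a continuous, piecewise smooth map of the square into itself that fixes the boundary, then
$$\int (C\circ\Phi)\operatorname{Jac}(\Phi_1,\Phi_2)=\int C,\qquad \operatorname{Jac}(f,g)=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g. \tag{3}$$

### 3.2 The Volume Estimator

Choose meshes $h$ and $b$ such that $1/h\ge2$ and $h/(2b)$ are positive integers. Partition the square into *cells* $B$ of side $b$. Write $(i,j)\in B$ if $\widehat T_{ij}\in B$, and let $n_B$ count these pairs.

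The *nodes* are the points $\nu\in\{0,h,\dots,1\}^2$. The *block* $D_\nu$ is the union of the cells lying within distance $h/2$ of $\nu$. Let $\phi_\nu$ be the continuous, piecewise bilinear function equal to one at $\nu$ and zero at the other nodes.

**Algorithm 1 (Volume Estimator of $\rho_C$).**

1. **Weights.** Set $w_{ij}=b^2/n_B$ for $(i,j)\in B$. If some cell is empty, return $\widehat\rho_C=0$.
2. **Surface.** Set $\widehat\Psi=\sum_\nu\widehat P_\nu\phi_\nu$. Here $\widehat P_\nu=h^{-2}\sum_{(i,j)\in D_\nu}w_{ij}Z_{ij}$ at interior nodes, and $\widehat P_\nu=(\nu_1,\nu_2,\nu_1\nu_2)$ at boundary nodes.
3. **Volume.** Compute
$$\widehat\theta=\sum_{i,j}w_{ij}Z_{ij3}+\int\widehat\Psi_3\{\operatorname{Jac}(\widehat\Psi_1,\widehat\Psi_2)-1\}. \tag{4}$$
Return $\widehat\rho_C=12\widehat\theta-3$, truncated to $[-1,1]$.

Apart from a boundary correction, (4) is the signed volume under $\widehat\Psi$.

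### 3.3 Efficient Weights and Inference

With more than two categories, each observation contributes several correlated points, and unequal weights can be better. Call weights *$(R,N)$-admissible* if they depend only on the covariates and on auxiliary data and, for all $B$ and $i$,
$$\sum_{(i,j)\in B}w_{ij}=b^2,\qquad \sum_{(i,j)\in B}|w_{ij}|\le Rb^2,\qquad \sum_j|w_{ij}|\le R/N. \tag{5}$$

**Algorithm 2 (Efficient Inference for $\rho_C$).**

1. **Pilot.** Take a second independent auxiliary sample, of size proportional to $n$. Average its $Z_{ij3}$ over cells of side $1/\lceil n^{1/5}\rceil$. Let $\widetilde C$ be a copula nearest to this step function in supremum norm. Let $\widetilde g(t)$ be the two difference quotients of $\widetilde C$ at $t$, with step $h'=1/\lceil n^{1/10}\rceil$ directed toward the center of the square.
2. **Covariances.** Let $\widehat\Sigma_i$ be the covariance matrix of the $J$ variables $(-\widetilde g(\widehat T_{ij}),1)\cdot Z(\widehat T_{ij})$ when $(U,V)\sim\widetilde C$.
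3. **Estimate.** Minimize $\sum_iw_i^\top\widehat\Sigma_iw_i$ subject to (5) with $N=n$. This is a convex program. Run Steps 2–3 of Algorithm 1 with the minimizer to obtain $\widehat\rho_C^{\,\rm eff}$. Return zero if (5) is infeasible.
4. **Interval.** Set $\widehat\sigma^2=144\,n\sum_iw_i^\top\widehat\Sigma_iw_i$, and report the estimate $\pm\, z_{1-\alpha/2}\,\widehat\sigma/\sqrt n$.

Step 4 also applies to the weights of Algorithm 1.

### 3.4 Cross-Fitting

The auxiliary samples cost nothing asymptotically. Split the data into three equal folds, use one each for the first stage, the pilot and the estimate, rotate the roles, and average. The linear expansions proved below hold on each fold, so the average has the same influence function on the full sample.

## 4 Asymptotic Theory

We first give finite-sample results. Let $M\ge1$, $\lambda_0\in(0,1]$ and $\varepsilon,\eta,\delta\in[0,1]$.

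**Assumption 1 (Heterogeneity).** For some $C\in\mathcal C_M$, $\sup_t|C_X(t)-C(t)|\le\delta$ almost surely.

**Assumption 2 (Coverage).** $\Lambda(Q)\ge\lambda_0|Q|$ for every closed axis-parallel square $Q\subset[0,1]^2$ of side at least $\eta$.

**Assumption 3 (First stage).** Given the training sample, $\max_j|\widehat T_j(X)-T_j(X)|\le\varepsilon$ almost surely.

**Remark 1.** Every model satisfies these assumptions for some values of the constants, and $X$ may be discrete. All four simulation designs of Wang, Feng and Wang (2026) satisfy Assumption 1 with $M=1$ and $\delta=0$. If the copula is common only within finitely many subgroups, the estimator can be applied to each subgroup.

Let $Q_\nu=\{t\in[0,1]^2:|t-\nu|\le3h\}$. Below, $c_M$ denotes a constant depending only on $M$.

**Lemma 1 (Local linearity).** Let $C\in\mathcal C_M$. There are $g_\nu\in[0,1]^2$ and $o_\nu\in[0,1]$, with $\sum_\nu o_\nu\le c_M/h$, such that every difference quotient of $C$ inside $Q_\nu$ in coordinate direction $r$ is within $o_\nu$ of $g_{\nu r}$. In particular,
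$$|C(t)-C(t')-g_\nu\cdot(t-t')|\le2o_\nu|t-t'|\qquad(t,t'\in Q_\nu).$$

Define the residuals
$$\zeta_{ij}=Z_{ij}-\mathbb E[Z_{ij}\mid X_i],\qquad e_{ij}=(-\nabla C(T_{ij}),1)\cdot\zeta_{ij}.$$

**Lemma 2 (Expansion of the volume).** Suppose Assumptions 1 and 3 hold, the weights are $(R,N)$-admissible, $\varepsilon\le b$, $2Rb\le h$ and $Nh^4\ge1$. Conditionally on the covariates and auxiliary data,
$$\mathbb E\Big|\widehat\theta-\int C-\sum_{i,j}w_{ij}e_{ij}\Big|\le c_MR^3\Big\{bh+\delta+\frac1{Nh^2}+\sqrt{\frac hN}\Big\}.$$

For the next theorem put $b_0=\max\{(n\lambda_0/8)^{-1/4},5\varepsilon,2\eta\}$. If $b_0>1/4$, return zero. Otherwise run Algorithm 1 with $h=1/\lfloor1/(2b_0)\rfloor$ and $b=h/2$. Define
$$\Delta_n=\min\big\{1,\ (n\lambda_0)^{-1/2}+\varepsilon^2+\eta^2+\delta\big\}.$$

**Theorem 1 (Upper bound).** Under Assumptions 1–3, $\mathbb E|\widehat\rho_C-\rho_C|\le c_M\Delta_n$.

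**Theorem 2 (Lower bounds).** Fix any $K,L\ge1$ and $\lambda_0\le1/2$. Take the supremum below over all models with $X\in[0,1]^3$ and all fixed first stages that satisfy Assumptions 1–3. Take the infimum over all functions $\widetilde\rho$ of the sample and the first stage. There is a universal $c>0$ such that:

(i) $\inf\sup\mathbb E|\widetilde\rho-\rho_C|\ge c\,\Delta_n$.

(ii) If $\mathcal C_M$ is replaced by the set of copulas with density in $[\frac12,\frac32]$, then $\inf\sup\mathbb E|\widetilde\rho-\rho_C|\ge c(\varepsilon+\eta)$, even when $\delta=0$.

For fixed $\lambda_0\le 1/2$, the latent slope is thus uniformly estimable at the root-$n$ rate **if and only if** $\varepsilon+\eta=O(n^{-1/4})$ and $\delta=O(n^{-1/2})$. The term $\delta$ shows that some restriction on heterogeneity is unavoidable. Part (ii) shows that bounded densities cannot replace bounded variation.

For inference we fix the data-generating law.

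**Assumption 4 (Regular case).** $C_X=C\in\mathcal C_M$ and $|\rho_C|<1$. The law $\Lambda$ has a density $\lambda\ge\lambda_0$. Assumption 3 holds with probability tending to one for some $\varepsilon_n=o(n^{-1/4})$.

Choose integers $\ell_n\to\infty$ with $\ell_n\le\log n$ and $\varepsilon_nn^{1/4}\ell_n^2\to0$, and set
$$h=1/\lfloor n^{1/4}/\ell_n\rfloor,\qquad b=h/(2\ell_n^3),\qquad R=\ell_n^{1/4}. \tag{6}$$
Let $e_i=(e_{ij})_j$, $\Sigma(X_i)=\operatorname{Var}(e_i\mid X_i)$ and $\gamma_j^\circ(x)=1/\{J\lambda(T_j(x))\}$. For an $\mathbb R^J$-valued function $\gamma$ of $X$, put $\|\gamma\|^2=\mathbb E[\gamma^\top\Sigma\gamma]$.

**Theorem 3 (Asymptotic normality).** Under Assumption 4 and (6), Algorithm 1 satisfies
$$\sqrt n(\widehat\rho_C-\rho_C)=\frac{12}{\sqrt n}\sum_{i=1}^n\gamma^\circ(X_i)^\top e_i+o_p(1)\ \Rightarrow\ \mathcal N(0,144\|\gamma^\circ\|^2).$$
Moreover $\widehat\sigma^2\xrightarrow{p}144\|\gamma^\circ\|^2$. If this limit is positive, the confidence interval has asymptotic coverage $1-\alpha$.

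No smoothness of $\lambda$ is required. For efficiency, let $s^2(t)$ be the variance of $(-\nabla C(t),1)\cdot Z(t)$ under $C$, so that $\Sigma_{jj}=s^2(T_j)$.

**Assumption 5 (Nondegeneracy).** $C_X=C\in\mathcal C_M$ has a density bounded away from zero on compact subsets of $(0,1)^2$, and $\Lambda$ has a density $\lambda$. Almost surely, every category has positive conditional probability and $\Sigma(X)\succeq\kappa\operatorname{diag}\Sigma(X)$, for a constant $\kappa>0$.

**Remark 2.** The last condition is automatic for binary outcomes. It also holds if the copula density is bounded above and below and the non-extreme categories have probabilities bounded below. Indeed, the alternating sum of $\gamma^\top e$ over the four table entries around $T_j=(u,v)$ equals $\gamma_j$. Each of these entries has probability at least a multiple of $u(1-u)v(1-v)$, while $s^2(T_j)$ is at most such a multiple.

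Call $\gamma$ *balanced* if $\|\gamma\|<\infty$ and
$$\mathbb E\sum_j\gamma_j(X)\varphi(T_j(X))=\int\varphi\qquad\text{for all }\varphi\in C_c^\infty((0,1)^2).$$
Let $\sigma_*^2$ be the infimum of $144\|\gamma\|^2$ over balanced $\gamma$, with $\inf\emptyset=\infty$. Regularity below refers to the perturbations of the unknown copula and thresholds specified in the proof.

**Theorem 4 (Efficiency).** Under Assumption 5:

(i) $\sigma_*^2<\infty$ if and only if $\int s^2/\lambda<\infty$. For binary outcomes, $\sigma_*^2=144\int s^2/\lambda$.

(ii) Every regular root-$n$ estimator of $\rho_C$ has asymptotic variance at least $\sigma_*^2$. If $\sigma_*^2=\infty$, no such estimator exists.

(iii) If Assumption 4 and (6) also hold, then $\widehat\rho_C^{\,\rm eff}$ is regular, $\sqrt n(\widehat\rho_C^{\,\rm eff}-\rho_C)\Rightarrow\mathcal N(0,\sigma_*^2)$, and $\widehat\sigma^2\xrightarrow{p}\sigma_*^2$.

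## 5 Analytical Examples

### 5.1 Binary Outcomes with Uniform Thresholds

Let $K=L=1$, let the copula be common, and let $T(X)$ be uniform on the square. By (2), $\operatorname{Cov}(U_{1/2},V_{1/2})=\rho_C/48$, while $\operatorname{Var}(V_{1/2})=1/24$. The mid-rank slope is therefore exactly $\rho_C/2$, whatever the copula.

The volume estimator recovers $\rho_C$ itself. At independence $s^2=u(1-u)v(1-v)$, so $\sigma_*^2=4$. Spearman's coefficient on the latent ranks has asymptotic variance one. Reducing each outcome to one bit thus only doubles the standard error in this case.

### 5.2 Probit Thresholds

Let $K=L=1$, and let the two thresholds be probit transforms of jointly normal indices with covariance $\Omega$. Then $\lambda$ is a ratio of two normal densities. It is bounded below whenever $\Omega-I$ is positive definite. Full coverage can therefore hold with correlated parent and child indices.

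## 6 Conclusion

When covariates move the thresholds and leave the copula stable, ordinal data need no tie rule. The latent CRRR slope can then be estimated efficiently at the parametric rate from a nonparametric first stage. Theorems 1 and 2 give the exact order of the loss when these conditions hold only approximately.

The results have limitations. First-stage accuracy is measured in supremum norm, and the tuning uses known bounds on the constants. The efficiency bound is attained when $\lambda$ is bounded below, and we have not shown attainability under $\int s^2/\lambda<\infty$ alone. We report no simulations, so finite-sample calibration remains to be studied.

## 7 Appendix

In the first three proofs, $O(\cdot)$ and $\lesssim$ hide constants depending only on $M$. We use Chernoff's inequalities for a sum $S$ of independent $[0,1]$-valued variables: $\mathbb P(S\le\mu/2)\le e^{-\mu/8}$ if $\mathbb ES\ge\mu$, and $\mathbb P(S\ge2\mu)\le e^{-\mu/3}$ if $\mathbb ES\le\mu$.

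**Proof of Lemma 1.** Write $Q_\nu=I\times[v_-,v_+]$. The interval $I$ has length at least $h$. For a subinterval $I'\subset I$, let $q(I',v)$ be the difference quotient of $C(\cdot,v)$ over $I'$. It lies in $[0,1]$ and is nondecreasing in $v$, because $C$ is a copula.

Let $\mathrm{TV}_I(v)$ be the variation of $\partial_1C(\cdot,v)$ on $I$. Then $|q(I',v)-q(I,v)|\le\mathrm{TV}_I(v)$. Put $g_{\nu1}=q(I,v_-)$. For $v\in[v_-,v_+]$, monotonicity gives
$$|q(I',v)-g_{\nu1}|\le\mathrm{TV}_I(v_-)+\mathrm{TV}_I(v_+)+\mathbb P_C(Q_\nu)/h,$$
where $\mathbb P_C$ is the probability measure of $C$.

Along a row of nodes, $v_\pm$ are fixed and the intervals $I$ have bounded overlap. The first two terms therefore sum to $O(1)$ on each of the $O(1/h)$ rows. The sets $Q_\nu$ also have bounded overlap, so the last term sums to $O(1/h)$. Treat the second coordinate symmetrically, and let $o_\nu$ be the larger of the two bounds, capped at one. ∎

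**Proof of Lemma 2.** Condition on the covariates and auxiliary data. Put $\beta=2Rb\le h$, and let $\nu(i,j)$ be the node whose block contains $\widehat T_{ij}$. By (5), $R\ge1$ and
$$\sum_{(i,j)\in D_\nu}|w_{ij}|\le Rh^2,\qquad\sum_{i,j}|w_{ij}|\le R,\qquad\sum_i\Big(\sum_j|w_{ij}|\Big)^2\le\frac{R^2}N. \tag{A1}$$
Reset $o_\nu=1$ at the $O(1/h)$ boundary nodes. Call two nodes *adjacent* if their distance is at most $h$, allowing equality of the nodes. Let $\bar o_\nu$ be the maximum of $o$ over nodes adjacent to $\nu$. Then $\sum_\nu\bar o_\nu\lesssim1/h$.

*Step 1: the mean surface.* Let $\Psi=\mathbb E\widehat\Psi$, $\Phi=(\Psi_1,\Psi_2)$ and $a_\nu=\Phi(\nu)-\nu$. The weights in each cell sum to $b^2$, so for any continuous $f$,
$$\sum_{(i,j)\in D_\nu}w_{ij}f(T_{ij})-\int_{D_\nu}f=\sum_{B\subset D_\nu}\sum_{(i,j)\in B}\frac{w_{ij}}{b^2}\int_B\{f(T_{ij})-f(t)\}\,dt .$$
On the right, $|T_{ij}-t|\le2b$. Taking $f(t)=t$ gives $|a_\nu|\le\beta$ at interior nodes, and $a_\nu=0$ at boundary nodes by construction. Hence $\Phi$ maps the square into itself, fixes its boundary, and has $\nabla\Phi=I+O(\beta/h)$.

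Next take $f(t)=C(t)-g_\nu\cdot t$ at interior nodes and $f=C$ at boundary nodes. By (1) and Lemma 1, at every node
$$\sum_{(i,j)\in D_\nu}w_{ij}\mathbb EZ_{ij3}=\int_{D_\nu}C+h^2\{g_\nu\cdot a_\nu+O(\beta o_\nu+R\delta)\}. \tag{A2}$$
It follows that $\Psi_3(\nu)=C(\Phi(\nu))+O(ho_\nu+R\delta)$ at interior nodes. At boundary nodes this holds with no error.

Let $A_\nu(t)=C(\nu)+g_\nu\cdot(t-\nu)$. The function $\Psi_3-A_\nu\circ\Phi$ is piecewise bilinear, and it is $O(h\bar o_\nu+R\delta)$ at every node adjacent to $\nu$. Therefore, on the support of $\phi_\nu$,
$$\Psi_3-C\circ\Phi=O(h\bar o_\nu+R\delta),\qquad\nabla\Psi_3=g_\nu+O(d_\nu),\qquad d_\nu:=\bar o_\nu+\frac{\beta+R\delta}h. \tag{A3}$$

*Step 2: the deterministic error.* Let $\theta_0$ be (4) with each $Z_{ij}$ replaced by its mean. Summing (A2) gives
$$\sum_{i,j}w_{ij}\mathbb EZ_{ij3}=\int C+h^2\sum_\nu g_\nu\cdot a_\nu+O(\beta h+R\delta).$$
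Pass from $t=\sum_\nu\phi_\nu(t)\nu$ to $\Phi(t)=\sum_\nu\phi_\nu(t)(\nu+a_\nu)$ by moving one node at a time. Each intermediate point is in the square and within $h$ of $t$. It thus lies in $Q_\nu$ whenever $\phi_\nu(t)>0$. Lemma 1, with $\int\phi_\nu=h^2$ at interior nodes, now gives
$$\int C\circ\Phi=\int C+h^2\sum_\nu g_\nu\cdot a_\nu+O(\beta h).$$

To verify (3), first replace $C$ by a smooth function and let $H(u,v)=\int_0^uC(u',v)\,du'$. The integrand in (3) is $\operatorname{Jac}(H\circ\Phi,\Phi_2)$. By Green's theorem its integral depends only on the boundary values of $\Phi$, so it equals $\int C$. Uniform approximation extends this to continuous $C$.

By (A3), $\int|\Psi_3-C\circ\Phi|\lesssim h^2+R\delta$. Also $\operatorname{Jac}(\Phi_1,\Phi_2)-1=O(\beta/h)$. Hence (3) yields
$$\int\Psi_3\{\operatorname{Jac}(\Phi_1,\Phi_2)-1\}=\int C-\int C\circ\Phi+O(\beta h+R\delta).$$
The terms $g_\nu\cdot a_\nu$ cancel across the last three displays, leaving
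$$\theta_0=\int C+O(\beta h+R\delta). \tag{A4}$$

*Step 3: the linear noise.* Write $\widehat\Psi-\Psi=\xi=\sum_i\xi^i$, where
$$\xi^i=h^{-2}\sum_{j:\ \nu(i,j)\text{ interior}}w_{ij}\,\zeta_{ij}\,\phi_{\nu(i,j)}.$$
The $\xi^i$ are independent, centered, and zero on the boundary.

Define $[f_1,f_2,f_3]=\int f_1\operatorname{Jac}(f_2,f_3)$, which is antisymmetric in its last two arguments. Green's theorem gives $[f_1,f_2,f_3]+[f_2,f_1,f_3]=\oint f_1f_2\,df_3$. The form is therefore fully antisymmetric whenever one argument vanishes on the boundary. Expanding (4) gives the exact identity
$$\widehat\theta-\theta_0=\sum_{i,j}w_{ij}\,\mu_{\nu(i,j)}\cdot\zeta_{ij}+\sum_{(p,q,r)}[\xi_p,\xi_q,\Psi_r]+[\xi_1,\xi_2,\xi_3]. \tag{A5}$$
Here $(p,q,r)$ runs over the cyclic permutations of $(1,2,3)$. The vector $\mu_\nu$ equals $h^{-2}\int\phi_\nu\,(\partial_1\Psi\times\partial_2\Psi)$ at interior nodes and $(0,0,1)$ at boundary nodes.

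By (A3) and Lemma 1, $\mu_\nu=(-\nabla C(T_{ij}),1)+O(d_\nu)$ for $\nu=\nu(i,j)$. The first term of (A5) thus differs from $\sum w_{ij}e_{ij}$ by a centered variable whose variance is at most a constant times
$$\sum_i\Big(\sum_j|w_{ij}|d_{\nu(i,j)}\Big)^2\le\frac{R^2h^2}N\sum_\nu d_\nu^2\lesssim\frac{R^4}N\Big\{h+\frac{b^2+\delta^2}{h^2}\Big\}.$$
Since $1/(Nh^2)\le h^2$, the square root of this quantity is within the claimed bound.

*Step 4: the quadratic noise.* By (A3), $\Psi$ has Lipschitz constant $\Gamma\lesssim1+R\delta/h$. The bracket $[\phi_\nu,\phi_{\nu'},f]$ vanishes unless $\nu$ and $\nu'$ are adjacent. In that case it is $O(h)$ times the Lipschitz constant of $f$ on the support of $\phi_\nu$.

For $i\ne i'$, the terms $[\xi_p^i,\xi_q^{i'},\Psi_r]$ are centered, and terms with different sets $\{i,i'\}$ are uncorrelated. Each is bounded by a constant times $\Gamma h^{-3}\sum|w_{ij}w_{i'j'}|$, where the sum runs over $(j,j')$ with adjacent nodes. By (5) and (A1), these bounds have maximum $O(\Gamma R^2N^{-2}h^{-3})$ and sum $O(\Gamma R^2h^{-1})$. The variance of the off-diagonal part is at most twice their product. Its standard deviation is therefore $O(\Gamma R^2/(Nh^2))$.

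For $i=i'$, antisymmetry gives, with the sum restricted to interior nodes,
$$[\xi_p^i,\xi_q^i,f]=\frac1{2h^4}\sum_{j,j'}w_{ij}w_{ij'}(\zeta_{ijp}\zeta_{ij'q}-\zeta_{ij'p}\zeta_{ijq})\,[\phi_{\nu(i,j)},\phi_{\nu(i,j')},f].$$
If the two nodes are adjacent, then $|T_{ij}-T_{ij'}|\lesssim h$. As $U$ and $V$ are conditionally uniform, $Z_{ij}\ne Z_{ij'}$ then has probability $O(h)$. The factor in parentheses consequently has expected absolute value $O(h)$.

Suppose now that each $f_i$ is independent of observation $i$, and that its Lipschitz constant on the support of each $\phi_\nu$ has expectation at most $\Gamma'$. Then (A1) gives
$$\sum_i\mathbb E\big|[\xi_p^i,\xi_q^i,f_i]\big|\lesssim\frac{\Gamma'R^2}{Nh^2}. \tag{A6}$$
Take $f_i=\Psi_r$. The whole quadratic term has $L^1$ norm $O(\Gamma R^2/(Nh^2))$. This is $O(R^2/(Nh^2)+R^3\delta)$, because $Nh^3\ge1$.

*Step 5: the cubic noise.* Expand $[\xi_1,\xi_2,\xi_3]$ over index triples. The bracket $[\phi_\nu,\phi_{\nu'},\phi_{\nu''}]$ is $O(1)$ and vanishes unless the nodes are mutually adjacent. There are three cases.

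- For three distinct indices, argue as in Step 4. The bounds have maximum $O(R^3N^{-3}h^{-6})$ and sum $O(R^3h^{-2})$. The standard deviation is $O(R^3N^{-3/2}h^{-4})$.
- Terms with exactly two equal indices add up to $\sum_{(p,q,r)}\sum_i[\xi_p^i,\xi_q^i,\xi_r-\xi_r^i]$. The node values of $\xi_r-\xi_r^i$ have variance at most $R^2/(Nh^2)$. So (A6) applies with $\Gamma'\lesssim R/(h^2\sqrt N)\le R$.
- Terms with three equal indices total $O(R^3N^{-2}h^{-6})$.

Since $Nh^4\ge1$, each contribution is $O(R^3/(Nh^2))$. Combining Steps 3–5 with (A4) proves the lemma. ∎

**Proof of Theorem 1.** If $b_0>1/4$, then $\Delta_n$ is bounded below and the claim is trivial. Otherwise $b_0\le b\le2b_0$. Put $N=n\lambda_0/8$.

If $T_{ij}$ lies in the central square of side $b/2$ in a cell $B$, then $(i,j)\in B$, because $\varepsilon\le b/5$. Assumption 2 gives $\mathbb E[n_B/J]\ge2Nb^2$. Since $n_B/J$ is a sum of $n$ independent $[0,1]$-valued variables,
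$$\mathbb P(n_B<JNb^2\text{ for some }B)\le b^{-2}e^{-Nb^2/4}. \tag{A7}$$
This is $O(N^{-1/2})$, as $b\ge N^{-1/4}$.

Outside this event the weights are $(1,N)$-admissible. The remainder in Lemma 2 is then $O(b^2+\delta+N^{-1/2})$. By (A1), $\sum w_{ij}e_{ij}$ has variance $O(1/N)$. Finally, $|\rho_C-(12\int C-3)|\le12\delta$, and truncation cannot increase the error. ∎

**Proof of Theorem 2.** We use Le Cam's bound. Suppose two mixtures of sample laws are within total variation $1/2$, and the parameter is constant on each, with values $D$ apart. Then the minimax absolute risk is at least $D/4$.

It suffices to treat binary outcomes, since other categories may be left empty. Let $X$ be uniform on $[0,1]^3$. Put $\psi(u)=u(1-u)$ and $\psi_m(u)=\psi(mu-\lfloor mu\rfloor)/m$. For a 1-Lipschitz $f$ with $f(0)=f(1)=0$, define
$$C^f(u,v)=uv+\tfrac12f(u)\psi(v).$$
This is a copula with density in $[\frac12,\frac32]$ and Spearman correlation $\int_0^1f$. It belongs to $\mathcal C_1$ if $f'$ has variation at most 8. We take $\widehat T=T$ except in (d), and omit a construction when its parameter is zero.

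*(a) Sampling error.* Let $T(x)=(x_1,x_2)$ if $x_3\le\lambda_0$, and $T(x)=(0,0)$ otherwise. Compare $f=0$ with $f=\tau\psi$, where $\tau=\min\{1,(n\lambda_0)^{-1/2}\}$. One observation has $\chi^2$ divergence at most $\lambda_0\tau^2/36$. By Pinsker's inequality, the sample laws are within total variation $1/2$. The slopes differ by $\tau/6$.

*(b) Heterogeneity.* Let $T(x)=(x_1,x_2)$. Compare independence with $C_x=C^{f_x}$, where $f_x(u)=\delta\max\{0,\min(u,x_1-u)\}$. Both models satisfy Assumption 1 with $C=uv$. Since $f_x(x_1)=0$, their observed laws coincide. The slopes differ by $\delta/12$.

*(c) Coverage.* Let $m=\lceil1/\eta\rceil$ and $T(x)=(\lceil mx_1\rceil/m,\ x_2)$. A closed interval of length $a\ge\eta$ contains the first coordinate with probability at least $\lfloor am\rfloor/m\ge a/2$. So Assumption 2 holds.

The choices $f=0$, $f=\psi_m/m$ and $f=\psi_m$ give the same observed law. Their slopes are $0$, $1/(6m^2)$ and $1/(6m)$. The first two copulas are in $\mathcal C_1$. This gives the order $\eta^2$ in (i) and $\eta$ in (ii).

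*(d) First stage.* Let $\widehat T(x)=(x_1,x_2)$ and $\tau\in(0,1]$. Let $\chi$ take independent uniform signs on $2n^2$ equal subintervals of $[0,1]$. Under the first hypothesis, the copula is $C^{\psi_m}$ and
$$T(x)=\big(x_1+\tau\chi(x_3)\psi_m(x_1),\ x_2\big).$$
The maps $u\mapsto u\pm\tau\psi_m(u)$ are increasing bijections of each interval $[k/m,(k+1)/m]$, with slope at most 2. Hence Assumption 2 holds for every $\chi$. The first-stage error is at most $\tau/(4m)$.

On each such interval $\psi_m$ is quadratic. Averaging $\psi_m(u\pm\tau\psi_m(u))$ over the sign therefore gives
$$f_1(u)=\psi_m(u)-m\tau^2\psi_m(u)^2.$$
This function is 1-Lipschitz, and it is concave when $m=1$. Under the second hypothesis, $T=\widehat T$ and the copula is $C^{f_1}$. By (1), its conditional law of $(Y,W)$ is exactly the sign average of the first.

The two sample laws thus agree conditionally on the covariates, unless two values of $X_3$ share a subinterval. That event has probability at most $1/4$. The slopes differ by $\tau^2/(30m)$. For (i), take $m=1$ and $\tau=\varepsilon$, so that both copulas are in $\mathcal C_1$. For (ii), take $m=\lceil1/\varepsilon\rceil$ and $\tau=1$.

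The largest of these lower bounds is at least a constant times their sum. ∎

**Proof of Theorem 3.** Work on the event that Assumption 3 holds. By (6), $\varepsilon_n/b\to0$ and the bound (A7) tends to zero. With probability tending to one, all $nw_{ij}$ are therefore at most $8/(J\lambda_0)$, and the weights are $(R,n)$-admissible.

For any $(R,n)$-admissible weights, $\sqrt n$ times the bound in Lemma 2 is $O\{\ell_n^{3/4}(\ell_n^{-1}+\sqrt h)\}=o(1)$. Hence
$$12\widehat\theta-3-\rho_C=12\sum_iw_i^\top e_i+o_p(n^{-1/2}). \tag{A8}$$

*Convergence of the weights.* For a bounded $\mathbb R^J$-valued function $f$, put $\bar f(t)=\mathbb E[f_\iota(X)\mid T_\iota(X)=t]$. We claim that, for fixed $(i,j)$ with cell $B$,
$$H_{ij}^f:=\frac1{nJb^2}\sum_{(i',j')\in B}f_{j'}(X_{i'})\xrightarrow{p}(\lambda\bar f)(T_{ij}). \tag{A9}$$
We may assume $f\ge0$ and condition on $X_i$ and the first stage. Observation $i$ contributes $O(1/(nb^2))$. The remaining sum lies between the corresponding sums over *true* thresholds in the two squares concentric with $B$ of sides $b\mp3\varepsilon_n$.

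These squares have area $b^2(1+o(1))$ and lie within $2b$ of $T_{ij}$. Almost surely $T_{ij}$ is a Lebesgue point of $\lambda\bar f$, so both normalized sums have means tending to $(\lambda\bar f)(T_{ij})$. Their variances are $O(1/(nb^2))$. This proves (A9).

Now $nw_{ij}=1/(JH_{ij}^1)$. Boundedness and exchangeability give $n^{-1}\sum_i|nw_i-\gamma^\circ(X_i)|^2\xrightarrow{p}0$. Replacing $w_i$ by $\gamma^\circ(X_i)/n$ in (A8) thus causes a conditionally centered error with conditional variance $o_p(1/n)$. Truncation is asymptotically inactive because $|\rho_C|<1$. The expansion and the normal limit follow.

*Variance estimation.* As in (A7), with probability tending to one every pilot cell has at least a constant times $n^{3/5}$ points. Hoeffding's inequality bounds the largest stochastic error of the cell averages by $O_p(n^{-3/10}\sqrt{\log n})$. Their bias is $O(n^{-1/5})$, since $C$ is Lipschitz. Passing to the nearest copula at most doubles the error, so $\|\widetilde C-C\|_\infty=O_p(n^{-1/5})$.

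Apply Lemma 1 at mesh $h'$, and let $o'_{ij}$ be its bound at the node nearest $\widehat T_{ij}$. Uniformly in $(i,j)$,
$$|\widetilde g(\widehat T_{ij})-\nabla C(T_{ij})|\le2o'_{ij}+O_p(n^{-1/10}).$$
All first and second moments of $(Z(t),Z(t'))$ are values of the copula. The $(j,j')$ entry of $\widehat\Sigma_i-\Sigma(X_i)$ is therefore $O(o'_{ij}+o'_{ij'})+O_p(n^{-1/10})$, uniformly. Since $b\le h'$, (5) and Lemma 1 give $\sum|w_{ij}|o'_{ij}=O(Rh')$. Thus, uniformly over $(R,n)$-admissible weights,
$$n\sum_i\big|w_i^\top\{\widehat\Sigma_i-\Sigma(X_i)\}w_i\big|=O_p(R^2n^{-1/10})=o_p(1). \tag{A10}$$
Convergence of the weights and the law of large numbers now give consistency of $\widehat\sigma^2$. ∎

**Proof of Theorem 4.** *(i)* The variable defining $s^2(t)$ takes one value on each of the four quadrants at $t$, and these values have alternating sum one. So $s^2$ is bounded below on compact subsets of $(0,1)^2$, and $\Sigma$ is almost surely invertible.

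Let $\|\gamma\|_0^2=\mathbb E\sum_j\gamma_j^2s^2(T_j)$. Then $\kappa\|\gamma\|_0^2\le\|\gamma\|^2\le J\|\gamma\|_0^2$. When these norms are finite, the conditional mean $\bar\gamma$ is defined locally, and balance is equivalent to $J\lambda\bar\gamma=1$ almost everywhere. For balanced $\gamma$, Jensen's inequality gives
$$\|\gamma\|_0^2\ge J^{-1}\int s^2/\lambda .$$
Conversely, if this integral is finite, $\gamma^\circ$ is balanced and attains equality. For $J=1$ the two norms coincide. This proves (i).

*(ii)* Let $\mathcal X_r$ be the set where every entry of the conditional table of $(Y,W)$ is at least $1/r$. These sets increase to a set of probability one. Consider paths $(C+\tau\varphi,\ F+\tau\dot F,\ G+\tau\dot G)$, where $\varphi\in C_c^\infty((0,1)^2)$ and $\dot F,\dot G$ are bounded and supported on some $\mathcal X_r$. Write $\dot T_j=(\dot F_k,\dot G_l)$.

These paths are valid models for small $\tau$. Their likelihood ratios have uniformly bounded difference quotients at zero. They are also almost surely differentiable there, because $C$ is differentiable almost everywhere and $\Lambda$ has a density. The paths are therefore differentiable in quadratic mean, with $d\rho_C/d\tau=12\int\varphi$. Differentiating (1), the score $S$ satisfies $\mathbb E[S\mid X]=0$ and
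$$\mathbb E[S\,(Z_{j1},Z_{j2})\mid X]=\dot T_j,\qquad\mathbb E[Se_j\mid X]=\varphi(T_j). \tag{A11}$$
These equations determine $S$, since the constant and the coordinates of the $Z_j$ span all functions of $(Y,W)$. The scores form a linear space.

Put $\gamma_\varphi=\Sigma^{-1}(\varphi(T_j))_j$ and $S_\varphi=\gamma_\varphi^\top e$. The score $S^0$ with $\dot T=0$ is bounded, and $S_\varphi$ is its conditional projection on the span of $e$. So $\mathbb E[S_\varphi^2\mid X]$ is bounded. Choose $\dot T_j=\mathbb E[S_\varphi(Z_{j1},Z_{j2})\mid X]$ on $\mathcal X_r$ and zero elsewhere. The resulting score equals $S_\varphi$ on $\mathcal X_r$ and $S^0$ elsewhere. Letting $r\to\infty$ shows that $S_\varphi$ is in the closed tangent space.

In the inner product of $\|\cdot\|$, balance means $\langle\gamma,\gamma_\varphi\rangle=\int\varphi$ for all $\varphi$. If a balanced $\gamma$ exists, its projection $\gamma_*$ on the closure of $\{\gamma_\varphi\}$ is the balanced function of least norm. By (A11), $12\gamma_*^\top e$ is a gradient of $\rho_C$. It lies in the closed tangent space, so it is the efficient influence function.

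The convolution theorem (van der Vaart, 1998, Chapter 25) states that the limit law of a regular estimator has, as a convolution factor, the centered normal law with the variance of that function. This gives the bound $\sigma_*^2$.

If no balanced $\gamma$ exists, the Riesz representation theorem shows that $|\int\varphi|$ is not bounded by any multiple of $\|\gamma_\varphi\|$. There are then paths with derivative one and arbitrarily small information. A regular limit law would have normal factors of arbitrarily large variance, which is impossible.

*(iii)* Define $\langle w,w'\rangle_n=n\sum_iw_i^\top\Sigma(X_i)w_i'$. Identify a function $\gamma$ with the weights $\gamma(X_i)/n$, so that $\|\gamma\|_n\xrightarrow{p}\|\gamma\|$. Let $\widehat w$ be the weights of Algorithm 2.

We first construct feasible competitors. Fix $r$ and let $f_j=\gamma_{*j}\,\mathbb I\{|\gamma_{*j}|\le r,\ \lambda(T_j)\le r\}$. For $(i,j)\in B$ set
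$$\widetilde w_{ij}=\frac{b^2}{n_B}+\frac1n\Big\{f_j(X_i)-\frac{H_{ij}^f}{H_{ij}^1}\Big\}.$$
These weights sum to $b^2$ in every cell. Outside the event in (A7), $n\widetilde w_{ij}$ is bounded. Also $\sum_{(i,j)\in B}|f_j(X_i)|$ has mean at most $4nJr^2b^2$. By Chernoff's inequality, this sum is $O(nb^2)$ simultaneously for all $B$, with probability tending to one. As $R\to\infty$, the weights $\widetilde w$ are admissible with probability tending to one.

By (A9), $\|\widetilde w-\gamma^r\|_n\xrightarrow{p}0$, where $\gamma_j^r=\gamma_j^\circ+f_j-\bar f(T_j)$. Balance gives $\bar\gamma_*(T_j)=\gamma_j^\circ$. Thus $\gamma^r-\gamma_*$ is $f-\gamma_*$ minus its conditional mean given the threshold point, and
$$\|\gamma^r-\gamma_*\|_0\le\|f-\gamma_*\|_0\to0\qquad(r\to\infty).$$
Optimality of $\widehat w$ and (A10) now yield $\|\widehat w\|_n^2\le\|\gamma_*\|^2+o_p(1)$.

For fixed $\varphi$, the constraints (5) give
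$$\langle\widehat w,\gamma_\varphi\rangle_n=\sum_{i,j}\widehat w_{ij}\varphi(T_{ij})=\int\varphi+O(Rb)=\langle\gamma_*,\gamma_\varphi\rangle+o(1).$$
Expanding the square, $\|\widehat w-\gamma_\varphi\|_n^2\le\|\gamma_*-\gamma_\varphi\|^2+o_p(1)$. The right side can be made arbitrarily small by the choice of $\varphi$. Hence $\|\widehat w-\gamma_*\|_n\xrightarrow{p}0$.

Substituting in (A8) shows that $\widehat\rho_C^{\,\rm eff}$ is asymptotically linear with influence function $12\gamma_*^\top e$. It is therefore regular and efficient. Finally, (A10) gives $\widehat\sigma^2\xrightarrow{p}\sigma_*^2$. ∎
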